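\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\Wbar}{{\overline{W}}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\title{\textbf{Bonferroni tests for Change Points\\ are efficient in every model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for a bounded number of changes in the distribution of a sequence of independent observations. Any test with small error probabilities is shown to be matched, in size and in power, by a Bonferroni combination of multi-sample tests at fixed locations which uses $1+\epsilon$ times as many observations. Nothing is assumed about the sample space or the distributions, and the constants do not depend on the length of the sequence. Change point detection is thereby reduced, leading constants included, to testing with known change points. A single change is detectable, up to this factor in sample size, exactly when certain two-sample problems can be solved at levels with a small sum. For normal means with arbitrary structure the price of an unknown change point is that of testing at level $1/\log n$. In Cram\'er-von~Mises distance the detection threshold is $(2/\pi^2)\log\log n$, and the maximal Cram\'er-von~Mises test attains it. We also prove the conjecture of Erlemann, Lockhart and Yao that this test has trivial limiting power against contiguous alternatives.
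\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent. The null hypothesis is that they are identically distributed (iid) with some law $H$. The simplest change point alternative is that the first $c$ have law $F$ and the last $d=n-c$ have law $G$. When $c$ is known this is the two-sample problem. For real data one might then use the Cram\'er-von~Mises statistic
$$
W_n(c)=\frac{cd}{n}\int\{\hat F_c(x)-\hat G_d(x)\}^2\,d\hat H_n(x),
$$
in which $\hat F_c$, $\hat G_d$ and $\hat H_n$ are the empirical distribution functions of the first $c$, the last $d$ and all $n$ observations. When $c$ is unknown the evidence from different splits has to be combined. \citet{ELY} compare
$$
W_{\max}=\max_{1\le c<n}W_n(c)\qquad\text{and}\qquad \Wbar_n=\frac1{n-1}\sum_{c=1}^{n-1}W_n(c).
$$
They favour the average, pointing out that Bayes procedures average. They also conjecture that against contiguous alternatives the power of $W_{\max}$ tends to its level.

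Their comparison raises a question which involves no particular statistic. How much can be gained, by averaging or by any other device, over simply carrying out tests at a number of fixed locations and adding up their levels?

Answers are known for particular models. For a normal mean which is shifted on an interval, \citet{CW} show that neither the plain maximum nor the plain average of the likelihood ratios is optimal at all scales. Both can be repaired, the maximum by the penalty of \citet{DS}. Optimal Bonferroni scans for changes in mean are given by \citet{WP} and \citet{JW}. For one change in a normal mean \citet{VFLR} find the threshold $2\log\log n$, and \citet{LGS} find the minimax rate for sparse vectors and the exact constant for dense ones. With heavy tails \citet{LCWY} obtain the rate up to a power of $\log\log n$. \citet{PYWR} locate changes in Kolmogorov-Smirnov distance under conditions which are optimal up to logarithmic factors. In all this work optimality comes from matching a test with a lower bound built for the model at hand.

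The general results known to us mostly go in one direction, from tests to change point procedures; see \citet{PCV} or, in sequential analysis, \citet{Lorden}. \citet{Ramdas} characterizes which changes can be detected at all in the sequential iid setting.

We prove a converse which holds in every model. Start from any test at all. If its error probabilities are small then a Bonferroni combination of tests at fixed locations does at least as well on a sequence $1+\epsilon$ times as long. Three features of the result deserve mention.

\begin{itemize}
\item It is a finite sample statement whose constants depend only on $\epsilon$ and on the number of changes. They do not involve $n$, the dimension, moments or smoothness.
\item It compares the two procedures at each null distribution and each alternative separately. It is therefore an approximate complete class theorem, and minimax statements are consequences.
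\item Since $\epsilon$ is arbitrary, it carries exact constants as well as rates from problems with known change points to problems with unknown ones.
\end{itemize}

Section~\ref{sec:reduction} states this result and the criterion it gives for a single change. In Section~\ref{sec:thresholds} we use the criterion to find detection thresholds. Section~\ref{sec:contiguous} settles the conjecture about $W_{\max}$, and Section~\ref{sec:discussion} has some discussion. All proofs are in the Appendix.

\section{Reduction to known change points}\label{sec:reduction}

In this section the observations lie in an arbitrary measurable space $\mathcal X$, and a test is a measurable function $\psi:\mathcal X^n\to[0,1]$. We write $\E_H$ for expectation when the data are iid with law $H$. We put $[n]=\{1,\ldots,n\}$, and an interval is a set of consecutive integers.

A \emph{segmentation} $\mathbf c$ is a sequence of integers $0=c_0<c_1<\cdots<c_m=n$; its segments are $I_j=(c_{j-1},c_j]$. An \emph{alternative} consists of a segmentation and laws $F_1,\ldots,F_m$, with $X_i\sim F_j$ for $i\in I_j$. The \emph{$\epsilon$-enlargement} of the alternative has $N=\lfloor(1+\epsilon)n\rfloor$ independent observations, of which number $i$ has law $F_j$ when
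$$
(1+\epsilon)c_{j-1}<i\le(1+\epsilon)c_j .
$$

A \emph{multi-sample test} is a non-randomized test attached to one or more fixed disjoint intervals, called its samples. It uses only the observations in these intervals and ignores their order within each interval. It \emph{fits} a segmentation if each of its samples lies in a single segment, no two in the same one. A test which fits is facing an ordinary problem with a few iid samples.

\begin{theorem}\label{thm:main}
For each $K\ge2$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$ and put $A=\epsilon^{-C}$. For every $\mathcal X$, every $n$ and every test $\psi$ on $n$ observations there is a finite family $\{\varphi_\lambda\}$ of multi-sample tests on $N$ observations such that:
\begin{enumerate}
\item For every law $H$,
$$
\sum_\lambda \E_H\varphi_\lambda\le A\,(\E_H\psi)^{1+\epsilon/C}.
$$
\item To each segmentation with at most $K$ segments, all of length at least $A$, there corresponds a list of at most $2^{K-1}$ members of the family, all fitting the enlarged segmentation. For any $F_1,\ldots,F_m$, let $\beta$ be the Type II error probability of $\psi$ at the resulting alternative. Then under its $\epsilon$-enlargement
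$$
P(\text{no test on the list rejects})\le A\,\beta^{1+\epsilon/C}.
$$
\end{enumerate}
If $\psi$ is a rank test then so is every $\varphi_\lambda$.
\end{theorem}

Consider the Bonferroni procedure which rejects when some $\varphi_\lambda$ does, and put $\delta=\epsilon^{C^2/\epsilon}$. We have $Ax^{1+\epsilon/C}\le x$ for $x\le\delta$. So at every null law, and at every alternative covered by part~2, at which $\psi$ errs with probability at most $\delta$, the Bonferroni procedure errs no more often than $\psi$. Solving for $\epsilon$ shows that the fraction of extra data required is
$$
O\left\{\frac{\log\log(1/\delta)}{\log(1/\delta)}\right\},
$$
uniformly in $n$, the model and the test. This is the sense in which Bonferroni tests are efficient.

If the two error probabilities are only bounded by fixed numbers with sum less than 1, a constant multiple of the data is enough. Indeed a sequence enlarged by an integer factor consists of interleaved independent copies of the original, and a vote among the copies makes both errors small.

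The proof has three parts. First we average $\psi$ over all ways of filling its $n$ places from slightly larger samples. This damps the Hoeffding expansion of $\psi$ so strongly that it can be bounded term by term, for all nearby segmentations at once. Next, an inequality of Hardy-Littlewood type shows that the sizes of the resulting tests are summable over all locations and scales once they are raised to a power slightly above 1. Finally, a few more observations and the Loomis-Whitney inequality supply that power.

\subsection{A single change point}

For one change the list in Theorem~\ref{thm:main} can be cut down to one two-sample test. Let $\mathcal H$ be the class of null laws. For each $c$ let $\mathcal A_c\subset\mathcal H\times\mathcal H$ be the set of pairs $(F,G)$ which we wish to detect when the change is at $c$. Take $A$ from Theorem~\ref{thm:main} with $K=2$ and divide the range $A\le c\le n-A$ into \emph{bands}
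$$
B_j=\{c: j\epsilon\le\log(c/d)<(j+1)\epsilon\}.
$$
Empty bands are ignored; $O(\epsilon^{-1}\log n)$ remain. \emph{Problem $j$} is the two-sample problem with sample sizes
$$
p_j=\Big\lfloor(1+\epsilon)\max_{c\in B_j}c\Big\rfloor,\qquad q_j=\Big\lfloor(1+\epsilon)\max_{c\in B_j}(n-c)\Big\rfloor
$$
and alternatives $\bigcup_{c\in B_j}\mathcal A_c$.

\begin{theorem}\label{thm:single}
\begin{enumerate}
\item Suppose some test on $n$ observations has size at most $\alpha$ over $\mathcal H$, and Type II error at most $\beta$ for all $c$ and $(F,G)\in\mathcal A_c$. Then there are tests $\varphi_j$ for Problems $j$, each with Type II error at most $A(\alpha+\beta)$, such that
$$
\sup_{H\in\mathcal H}\sum_j\E_H\varphi_j\le2A\alpha .
$$
\item Conversely, suppose there are tests $\varphi_j$ for Problems $j$, each with Type II error at most $\beta$, for which this supremum is at most $\alpha$. Then there is a test of size at most $\alpha$ which has Type II error at most $\beta$ at the $3\epsilon$-enlargement of every alternative with $A\le c\le n-A$ and $(F,G)\in\mathcal A_c$.
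\end{enumerate}
\end{theorem}

For rank tests of continuous data the sizes do not depend on $H$. The criterion then resembles Kraft's inequality: find the smallest level at which each Problem $j$ can be solved, and ask whether these levels have a small sum. Levels which are spread evenly are of order $1/\log n$. In problems where level $a$ costs a power of $\log(1/a)$ this produces the familiar $\log\log n$.

Theorem~\ref{thm:main} with $K=3$ prices a temporary change in the same way. Suppose the law changes from $G$ to $F$ for a stretch of length $\ell\ge A$ in the middle third of the sequence, with $\ell/n$ small. The construction puts just one test which uses this stretch on the list, and disjoint stretches get different tests. One of these tests must therefore have size $O(A\alpha\ell/n)$ under $G$.

\section{Detection thresholds}\label{sec:thresholds}

We call a sequence of tests \emph{consistent} for a sequence of problems if its size and its largest Type II error probability both tend to 0.

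\subsection{Normal means}

Let the observations be normal in $\mathbb R^\nu$ with identity covariance, where $\nu$ may depend on $n$ in any way. Under the null hypothesis they have a common unknown mean. Let $\Theta_n$ be any non-empty subset of $\mathbb R^\nu$ which is closed under multiplication by numbers greater than 1. It might consist of all sufficiently long vectors which are sparse, or monotone, or of low rank when arranged as a matrix. The alternatives of strength $t>0$ are those whose mean changes from $\mu_1$ to $\mu_2$ at some $c$, $1\le c<n$, with
$$
\sqrt{cd/n}\,(\mu_1-\mu_2)\in t\,\Theta_n .
$$

\begin{theorem}\label{thm:normal}
The following two numbers are equal:
\begin{enumerate}
\item the infimum of those $t$ for which there are consistent tests against the alternatives of strength $t$;
\item the infimum of those $t$ for which, given one observation $Z\sim N(\mu,I)$, there are tests of $\mu=0$ at level $1/\log n$ whose power tends to $1$ uniformly over $\mu\in t\,\Theta_n$.
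\end{enumerate}
\end{theorem}

As an example let $\Theta_n$ be the complement of a ball about the origin. The chi-square test is maximin in the second problem, so the threshold for $(cd/n)\|\mu_1-\mu_2\|^2$ can be read from the chi-square tail. It is $2\log\log n$ for fixed $\nu$, and $2\sqrt{\nu\log\log n}$ when $\nu/\log\log n\to\infty$. These are the constants of \citet{VFLR} and \citet{LGS}. In between, when $\nu\sim b\log\log n$, it is $y\log\log n$ where $y>0$ solves $y-b\log(1+y/b)=2$.

\subsection{Cram\'er-von Mises distance}

We return to real observations with continuous laws. Since $\int(F-G)^2\,d(F-G)=0$, the integral of $(F-G)^2$ is the same with respect to $F$, $G$ or any mixture of them. Let $\mathcal D_n(t)$ be the set of alternatives $(c,F,G)$, $1\le c<n$, for which
$$
\frac{cd}{n}\int(F-G)^2\,dG\ge t\log\log n .
$$

\begin{theorem}\label{thm:cvm}
\begin{enumerate}
\item If $t<2/\pi^2$ there are no consistent tests against $\mathcal D_n(t)$.
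\item If $t>2/\pi^2$ there are consistent tests based on $W_{\max}$. In particular, at any fixed level the power of $W_{\max}$ tends to $1$ uniformly over $\mathcal D_n(t)$.
\item For every $t$ there are alternatives in $\mathcal D_n(t)$ along which the power of $\Wbar_n$, at any fixed level, tends to that level.
\end{enumerate}
\end{theorem}

\section{Power of $W_{\max}$: contiguous alternatives}\label{sec:contiguous}

The results so far concern changes which can be found with high probability. Against contiguous alternatives the ranking of the two statistics is reversed. \citet{ELY} compute the non-trivial limiting power of $\Wbar_n$ when $c/n$ converges to a point of $(0,1)$. The next theorem proves their Conjecture~1. The continuous laws $F,G,H$ and the change point $c$ may all depend on $n$, and no condition is placed on $c$.

\begin{theorem}\label{thm:contiguous}
Suppose $Q_n=F^c\times G^{d}$ is contiguous to $P_n=H^n$. Then the total variation distance between the laws of $W_{\max}$ under $Q_n$ and under $P_n$ tends to $0$. Hence power minus level tends to $0$ for every sequence of tests based on $W_{\max}$.
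\end{theorem}

The idea that the maximum is attained in a part of the data which is nearly independent of the likelihood ratio is due to \citet{ELY}, who follow \citet{Lockhart}. For related results on changes in mean see \citet{CW} and \citet{DVW}. The route proposed by \citet{ELY} passes through an extreme value limit for $W_{\max}$. We need no limit law. We use instead a finite sample bound on the correlation between any two two-sample rank statistics computed at splits $j<k$. The bound is
$$
\sqrt{\frac{j(n-k)}{k(n-j)}},
$$
which is the Anderson-Darling kernel appearing in the limit theory for $\Wbar_n$.

\section{Discussion}\label{sec:discussion}

Whether to average or to maximize depends on the error probabilities at which one aims. Against contiguous alternatives $W_{\max}$ is asymptotically useless, because it spreads its level over about $\log n$ scales. When both errors are to be small, however, no average and no Bayes procedure can save more than a vanishing fraction of the data over a well chosen maximum. What remains to be chosen is the test to use at each location and the share of the level to give it. Any lower bound for the multi-sample problem at small levels thus becomes a lower bound for the change point problem.

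Theorem~\ref{thm:main} has limits. Its constants are large and grow with $K$, and we make no claim when the number of changes grows with $n$. Segments must exceed a constant length, and independence is used throughout. The tests $\varphi_\lambda$ are built from $\psi$ in order to prove the theorem; we do not propose them for practical use. It would be interesting to know how fast $K$ may grow, and whether the rate $\log\log(1/\delta)/\log(1/\delta)$ can be improved.

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}.

We write $x\lesssim y$ if $x\le\epsilon^{-C}y$ for some $C$ depending only on $K$. Since $\epsilon\le1/2$ this absorbs all constants which depend only on $K$. Put
$$
D=2^{K-1},\qquad M=\lceil12(D+1)/\epsilon\rceil,\qquad R=M+D+1,\qquad \gamma=\frac1{R-1},
$$
$$
\theta=\frac{\epsilon}{10},\qquad \eta=\frac{\theta^2}{8K^2},\qquad L=\max\{1/\eta,\,6R/\epsilon\}.
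$$
Then $L\lesssim1$, and $\gamma/\epsilon$ is bounded below by a positive function of $K$. Call a segmentation \emph{admissible} if it has at most $K$ segments, each of length at least $L$. It is enough to prove the theorem for admissible segmentations, with exponent $1+\gamma$ and with $\lesssim$ in place of the factor $A$.

\step{1} \emph{Each segment is covered closely by an interval from a fixed grid.}

Grids of this kind go back at least to \citet{ADH}. A \emph{cell} is an interval $((u-1)h,uh]$ with $u\ge1$ and $h\in\{1,2,4,\ldots\}$. For an interval $I\subset[n]$ with $|I|\ge L$, let $h$ be the largest power of 2 not exceeding $\eta|I|$, and let $I^+$ be the union of the cells of length $h$ which meet $I$. The intervals $I^+$ are called \emph{windows}; they may extend past $n$. A window consists of at most $3/\eta$ consecutive cells of equal length.

Take an admissible segmentation and list its segments by decreasing length. Stop at the first one whose length is at most $\eta/K$ times that of its predecessor. That segment and all later ones are \emph{short}; the others are \emph{long}. If the list never stops, all are long. Each long segment has length at least $(\eta/K)^Kn$. The total length of the short segments is at most $\eta$ times the length of any long one.

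Join each short segment to the nearest long segment on its left, or to the leftmost long segment if there is none on its left. This extends the long segments $I_j$ to intervals $\tilde I_j$ which partition $[n]$. The window of a segment is $J_j=\tilde I_j^{\,+}$ if the segment is long and $J_j=I_j^+$ if it is short. In either case $J_j\supset I_j$, and $J_j$ overhangs $I_j$ by at most $2\eta|J_j|$ at each end. As the segments are disjoint,
\begin{equation}\label{eq:overlap}
|J_j\cap J_k|\le8\eta\max\{|J_j|,|J_k|\}\qquad(j\ne k).
\end{equation}
In particular these windows are distinct. The windows of short segments are shorter than those of long segments.

A \emph{design} of the segmentation is a pair $\lambda=(\mathcal L,\mathcal T)$, where $\mathcal L$ is the set of windows of its long segments and $\mathcal T$ is any subset of the windows of its short segments. A segmentation has at most $D$ designs, and many segmentations may share a design. Our family of tests is indexed by the distinct designs of admissible segmentations.

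The window of a long segment is made of cells whose length $h$ satisfies $h\le n\lesssim h$. The number of such cells meeting $[n]$ is $\lesssim1$. Hence
\begin{equation}\label{eq:long}
\text{the number of possible sets $\mathcal L$ is }\lesssim1 .
\end{equation}

\step{2} \emph{Each window is given a sample in the enlarged sequence.}

For a window $J=(a,b]$ put $b_J=\lceil(1+\epsilon/2)|J|/M\rceil$ and $p_J=Mb_J\ge(1+\epsilon/2)|J|$. Since $|J|\ge6R/\epsilon$,
$$
Rb_J\le(1+2\epsilon/3)|J|+R\le(1+5\epsilon/6)|J|\le(1+\epsilon)(1-4\eta)|J| .
$$
So we may fix an interval $J^*$ of $Rb_J$ integers $i$ satisfying
$$
(1+\epsilon)(a+2\eta|J|)<i\le(1+\epsilon)(b-2\eta|J|).
$$
We cut $J^*$ into $R$ \emph{blocks} of length $b_J$. Whenever $J$ is the window of a segment $I$, the interval $J^*$ lies in the enlargement of $I$, and $|J^*|\le(1+\epsilon)|I|$. The samples of the test $\varphi_\lambda$ will be the $J^*$ with $J\in\mathcal L\cup\mathcal T$. They are disjoint, and they fit the enlargement of every segmentation having $\lambda$ as a design.

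\step{3} \emph{We define preliminary tests $\xi_\lambda$ whose union has Type II error at most $2\beta$.}

Fix a design and write $\mathcal W=\mathcal L\cup\mathcal T$. The test $\xi_\lambda$ takes as input one vector $x^J\in\mathcal X^{p_J}$ for each $J\in\mathcal W$. An \emph{assignment} on $S\subset[n]$ is a map $\tau:S\to\mathcal W$ with $i\in\tau(i)$ for all $i\in S$. A \emph{filling} of $\tau$ puts in each position $i\in S$ an entry of $x^{\tau(i)}$, no entry being used twice. Fillings exist because $|\tau^{-1}(J)|\le|J|\le p_J$. For an assignment $\sigma$ on $[n]$ let $U_\sigma$ be the average of $\psi$ over all fillings of $\sigma$.

Let $\mathbf c$ be an admissible segmentation having $\lambda$ as a design. For $\mathcal R\subset\mathcal T$ define an assignment $\sigma(\mathbf c,\mathcal R)$ on $[n]$ as follows. A short segment whose window is in $\mathcal R$ is sent to that window. Every other position lies in exactly one $\tilde I_j$ and is sent to $J_j$. Put
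$$
\Delta_{\mathbf c,\mathcal T}=\sum_{\mathcal R\subset\mathcal T}(-1)^{|\mathcal T\setminus\mathcal R|}U_{\sigma(\mathbf c,\mathcal R)},\qquad
\Delta_\lambda^*=\max_{\mathbf c}|\Delta_{\mathbf c,\mathcal T}|,\qquad
\xi_\lambda=1\left(\Delta_\lambda^*\ge\frac1{2D}\right),
$$
where the maximum is over all such $\mathbf c$.

Now fix $\mathbf c$ and let $\mathcal T_0$ be the set of all its short windows. Suppose the vectors $x^{J_j}$ are independent iid samples from the $F_j$. M\"obius inversion gives
$$
\sum_{\mathcal T\subset\mathcal T_0}\Delta_{\mathbf c,\mathcal T}=U_{\sigma(\mathbf c,\mathcal T_0)} .
$$
The assignment on the right sends each $I_j$ to $J_j$. So the right side lies in $[0,1]$ and has mean $1-\beta$. If $\xi_\lambda=0$ for every design of $\mathbf c$, the left side is less than $1/2$. By Markov's inequality this has probability at most $2\beta$.

\step{4} \emph{The maximum $\Delta^*_\lambda$ is bounded by a series which does not involve $\mathbf c$.}

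In Steps 4 to 7 all observations are iid with law $H$. We put $\alpha=\E_H\psi$ and write $\|\cdot\|$ for the $L_2$ norm. The orthogonal decomposition originating in \citet{Hoeffding} is $\psi=\sum_{S\subset[n]}\psi_S$. Here $\psi_S$ depends only on the coordinates in $S$ and integrates to 0 in each of them. We have
\begin{equation}\label{eq:parseval}
\sum_S\|\psi_S\|^2=\E_H\psi^2\le\alpha .
\end{equation}
For an assignment $\tau$ on $S$ let $V_{S,\tau}$ be the average of $\psi_S$ over the fillings of $\tau$. Then $U_\sigma=\sum_SV_{S,\sigma|_S}$.

The \emph{counts} of $\tau$ are $\mathbf s=(s_J)_{J\in\mathcal W}$, where $s_J=|\tau^{-1}(J)|$. Group the fillings according to the set of entries they use. There are
$$
N_{\mathbf s}=\prod_{J\in\mathcal W}\binom{p_J}{s_J}
$$
groups, of equal size. Terms from different groups are orthogonal, since one of them involves an entry which the other does not. The average over a group has norm at most $\|\psi_S\|$. Therefore
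\begin{equation}\label{eq:ustat}
\|V_{S,\tau}\|\le N_{\mathbf s}^{-1/2}\|\psi_S\| .
\end{equation}

Write $\mathcal T=\{T_1,\ldots,T_t\}$. Suppose $S$ misses the segment of $\mathbf c$ whose window is $T_u$. Then the restriction of $\sigma(\mathbf c,\mathcal R)$ to $S$ is the same whether or not $T_u\in\mathcal R$, so the terms involving $S$ cancel from $\Delta_{\mathbf c,\mathcal T}$. Every remaining $S$ contains distinct points $i_u\in T_u$, one from each of these $t$ segments. The point $i_u$ is assigned either to $T_u$ or to a window in $\mathcal L$, which is longer.

Let $\mathbf i=(i_1,\ldots,i_t)\in T_1\times\cdots\times T_t$ have distinct coordinates. Let $\mathcal S(\mathbf i,\mathbf s)$ be the set of pairs $(S,\tau)$ with counts $\mathbf s$ such that $i_u\in S$ and $|\tau(i_u)|\ge|T_u|$ for each $u$. We have shown that
\begin{equation}\label{eq:majorant}
\Delta^*_\lambda\le D\sum_{\mathbf i}\sum_{\mathbf s}\sum_{(S,\tau)\in\mathcal S(\mathbf i,\mathbf s)}|V_{S,\tau}| .
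\end{equation}
When $t=0$ there is one empty $\mathbf i$, and empty products below equal 1.

\step{5} \emph{A weighted count of $\mathcal S(\mathbf i,\mathbf s)$ is geometrically smaller than $N_{\mathbf s}$.}

For each $i\in[n]$ choose one shortest window $J\in\mathcal W$ containing $i$ and put $w(i,J)=1$. Put $w(i,J)=K/\theta$ for the other windows in $\mathcal W$ which contain $i$. Let $w(S,\tau)=\prod_{i\in S}w(i,\tau(i))$. Since $\sum_{J\ni i}1/w(i,J)\le1+\theta$, summing over all assignments on $S$ gives
\begin{equation}\label{eq:recip}
\sum_\tau\frac1{w(S,\tau)}\le(1+\theta)^{|S|}.
\end{equation}
A point of $J$ with weight $K/\theta$ lies in another window which is no longer than $J$. By~(\ref{eq:overlap}) there are at most $8K\eta|J|$ such points. So
$$
\sum_{i\in J\cap[n]}w(i,J)\le(1+8K^2\eta/\theta)|J|=(1+\theta)|J|\le\rho\,p_J,\qquad\text{where }\rho=\frac{1+\theta}{1+\epsilon/2}.
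$$
Maclaurin's inequality says that the $v$th elementary symmetric function of $p$ non-negative numbers with average at most $\rho$ is at most $\binom pv\rho^v$. Padding the weights with zeros until there are $p_J$ of them, we get
\begin{equation}\label{eq:maclaurin}
\sum_{S'\subset J\cap[n],\,|S'|=v}\ \prod_{i\in S'}w(i,J)\le\binom{p_J}{v}\rho^v .
\end{equation}
With $s=\sum_Js_J$ we claim that
\begin{equation}\label{eq:count}
\frac1{N_{\mathbf s}}\sum_{\mathcal S(\mathbf i,\mathbf s)}w(S,\tau)\lesssim(s+1)^K\rho^s\prod_{u=1}^t\frac1{|T_u|}.
\end{equation}

To see this fix $\tau(i_1),\ldots,\tau(i_t)$, which can be done in at most $K^t$ ways. Suppose $k_J$ of these values equal $J$; we may assume $k_J\le s_J\le|J|$. The points $i_u$ contribute a factor at most $(K/\theta)^t$ to the weight. The rest of $(S,\tau)$ is determined by choosing $s_J-k_J$ points from each $J$. We ignore the requirement that these choices be disjoint and apply~(\ref{eq:maclaurin}). The contribution to the left side of~(\ref{eq:count}) is then at most
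$$
(K/\theta)^t\rho^{s-t}\prod_J\binom{p_J}{s_J-k_J}\Big/\binom{p_J}{s_J}.
$$
The $J$th ratio is at most $\{(s+1)/(p_J-s_J)\}^{k_J}$, and $p_J-s_J\ge\epsilon|J|/2$. Also
$$
\prod_J|J|^{k_J}=\prod_u|\tau(i_u)|\ge\prod_u|T_u| .
$$
Since $t<K$ and $\rho\ge1/2$, this proves~(\ref{eq:count}).

\step{6} \emph{For each $t<K$ there is a function $g_t\ge0$ on $[n]^t$, not depending on the design, such that $\sum_{\mathbf i}g_t(\mathbf i)^2\lesssim\alpha$ and}
\begin{equation}\label{eq:size}
\E_H\xi_\lambda\lesssim\Big\{\prod_{u=1}^t|T_u|^{-1/2}\sum_{\mathbf i\in T_1\times\cdots\times T_t}g_t(\mathbf i)\Big\}^2 .
\end{equation}

We take $g_t=0$ outside $[n]^t$. Let $e_s(\mathbf i)^2$ be the sum of $\|\psi_S\|^2$ over the sets $S$ of size $s$ which contain $i_1,\ldots,i_t$. Put $\kappa=(1+\theta)\rho$ and note that $\kappa\le1-\epsilon/5$. We use~(\ref{eq:ustat}), the Cauchy-Schwarz inequality, (\ref{eq:recip}) and~(\ref{eq:count}) to get
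\begin{align*}
\sum_{\mathcal S(\mathbf i,\mathbf s)}\|V_{S,\tau}\|
&\le\Big\{\sum_{\mathcal S(\mathbf i,\mathbf s)}\frac{\|\psi_S\|^2}{w(S,\tau)}\Big\}^{1/2}\Big\{\sum_{\mathcal S(\mathbf i,\mathbf s)}\frac{w(S,\tau)}{N_{\mathbf s}}\Big\}^{1/2}\\
&\lesssim(s+1)^K\kappa^{s/2}e_s(\mathbf i)\prod_u|T_u|^{-1/2}.
\end{align*}
At most $(s+1)^K$ vectors $\mathbf s$ have total $s$. Define
$$
g_t(\mathbf i)=\sum_{s\ge0}(s+1)^{2K}\kappa^{s/2}e_s(\mathbf i).
$$
Then~(\ref{eq:size}) follows from~(\ref{eq:majorant}) and the bound $\E_H\xi_\lambda\le4D^2\|\Delta_\lambda^*\|^2$. By~(\ref{eq:parseval}) we have $\sum_{\mathbf i}e_s(\mathbf i)^2\le(s+1)^K\alpha$. The triangle inequality now gives
$$
\Big\{\sum_{\mathbf i}g_t(\mathbf i)^2\Big\}^{1/2}\le\sqrt\alpha\sum_{s\ge0}(s+1)^{3K}(1-\epsilon/5)^{s/2}\lesssim\sqrt\alpha .
$$

\step{7} \emph{We have $\sum_\lambda(\E_H\xi_\lambda)^{1+\gamma}\lesssim\alpha^{1+\gamma}$.}

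Put $r=2+2\gamma$. For $g\ge0$ on the positive integers write $g[J]=|J|^{-1/2}\sum_{i\in J}g(i)$. We first show that
\begin{equation}\label{eq:embed}
\sum_Jg[J]^r\lesssim\Big\{\sum_ig(i)^2\Big\}^{r/2}
\end{equation}
when $J$ runs over all cells. This inequality and its proof by truncation are known in harmonic analysis \citep[see][]{BV}; we give the argument to track the constant.

Assume $\sum g(i)^2=1$. For a cell of length $h$ split $g[J]=m_1(J)+m_2(J)$, where $m_1$ collects the terms with $hg(i)^2\le1$. H\"older's inequality bounds $m_1(J)^r$ by the sum of $h^\gamma g(i)^r$ over those terms. Each $i$ lies in one cell of each length $h=1,2,4,\ldots$, so
$$
\sum_Jm_1(J)^r\le\sum_ig(i)^2\sum_{h:\,hg(i)^2\le1}\{hg(i)^2\}^\gamma\le\frac1{1-2^{-\gamma}} .
$$
The Cauchy-Schwarz inequality gives $m_2(J)\le1$, so
$$
\sum_Jm_2(J)^r\le\sum_Jm_2(J)=\sum_ig(i)^2\sum_{h:\,hg(i)^2>1}\{hg(i)^2\}^{-1/2}\le\frac1{1-2^{-1/2}} .
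$$
This proves~(\ref{eq:embed}) for cells. For a window $J$, the value $g[J]$ is at most $(3/\eta)^{1/2}$ times the largest value for one of its constituent cells. A cell is a constituent of at most $(3/\eta)^2$ windows. Hence~(\ref{eq:embed}) also holds when $J$ runs over all windows.

Thus $g\mapsto(g[J])_J$ has norm $\lesssim1$ from $\ell_2$ to $\ell_r$. The same is true of its $t$-fold tensor power. To see this apply~(\ref{eq:embed}) in one variable, exchange the $\ell_2$ and $\ell_r$ norms by Minkowski's inequality (valid because $r\ge2$), and use induction on $t$. By Step 6 the sum of $(\E_H\xi_\lambda)^{1+\gamma}$ over the designs with given $\mathcal L$ and $t$ is therefore $\lesssim\alpha^{1+\gamma}$. Now use~(\ref{eq:long}).

\step{8} \emph{With $R$ blocks in place of $M$, both error probabilities can be raised to the power $1+\gamma$.}

This step is valid for any positive integers $M$ and $D$, with $R=M+D+1$ and $\gamma=1/(R-1)$. Let $Z_1,\ldots,Z_R$ be iid and let $\xi$ be a non-randomized test on $M$ such variables. For a set $B\subset[R]$ of size $M$ write $Z_B=(Z_v)_{v\in B}$. Let $\xi^+$ reject if for every $v\in[R]$ there is a $B$ with $v\notin B$ and $\xi(Z_B)=1$. We claim that
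\begin{equation}\label{eq:amp1}
P(\xi^+=1)\le\{R^{D+1}P(\xi=1)\}^{1+\gamma}
\end{equation}
and that, for any tests $\xi_1,\ldots,\xi_k$ with $k\le D$,
\begin{equation}\label{eq:amp2}
P(\xi^+_1=\cdots=\xi_k^+=0)\le\{R^{D+1}P(\xi_1=\cdots=\xi_k=0)\}^{1+\gamma}.
\end{equation}

We use the inequality of \citet{LW} in the form for product probability measures \citep{Finner}. If the event $E_v$ does not depend on $Z_v$, for each $v\in[R]$, then
$$
P(E_1\cap\cdots\cap E_R)\le\prod_{v=1}^RP(E_v)^{1/(R-1)} .
$$
There are at most $R^{D+1}$ sets $B$. For~(\ref{eq:amp1}) let $E_v$ be the event that $\xi(Z_B)=1$ for some $B$ omitting $v$, and bound $P(E_v)$ by a sum over $B$.

For~(\ref{eq:amp2}) let $E_v$ be the event that $\xi_1(Z_B)=\cdots=\xi_k(Z_B)=0$ for some $B$ omitting $v$. Suppose all the $\xi_j^+$ accept. Then for each $j$ there is an index $v_j$ such that $\xi_j(Z_B)=0$ whenever $v_j\notin B$. Given any $v$, there is a set $B$ of size $M$ omitting all of $v,v_1,\ldots,v_k$. So every $E_v$ occurs, and~(\ref{eq:amp2}) follows in the same way.

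\step{9} \emph{We define $\varphi_\lambda$ and finish the proof.}

For a design $\lambda$ let $Z_v$ consist of the observations in the $v$th blocks of its samples $J^*$. Any $M$ of the $Z_v$ supply $p_J$ observations for each window $J$, and so form an input for $\xi_\lambda$. Let $\bar\xi_\lambda$ be the average of $\xi_\lambda^+$ over all permutations within the samples, and put
$$
\varphi_\lambda=1\{\bar\xi_\lambda\ge1/(2D)\}.
$$
This is a multi-sample test. It depends on the data only through values of $\psi$ at observations from its samples, so it is a rank test if $\psi$ is. Markov's inequality and~(\ref{eq:amp1}) give
$$
\E_H\varphi_\lambda\le2D\,\E_H\xi_\lambda^+\lesssim(\E_H\xi_\lambda)^{1+\gamma}.
$$
Together with Step 7 this proves part 1.

For part 2, the list for a segmentation consists of the tests indexed by its designs. Let $Z_v$ now consist of the $v$th blocks of $J_1^*,\ldots,J_m^*$. Under the enlarged alternative the observations in $J_j^*$ have law $F_j$, so the $Z_v$ are iid. By Step 3 and~(\ref{eq:amp2}), the probability that all the $\xi_\lambda^+$ on the list accept is $\lesssim\beta^{1+\gamma}$.

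If all the $\varphi_\lambda$ on the list accept, then the $\bar\xi_\lambda$ on the list sum to less than $1/2$. In that case more than half of the permutations within $J_1^*,\ldots,J_m^*$ make all the $\xi_\lambda^+$ accept. These permutations preserve the law of the data. By Markov's inequality the probability that all the $\varphi_\lambda$ accept is therefore at most twice the probability that all the $\xi_\lambda^+$ accept. Theorem~\ref{thm:main} follows.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:single}}.

Use the construction above with $K=2$. If both segments are long, the list for $c$ is a single two-sample test. If one is short, the list has one two-sample test and one one-sample test. The latter sees iid data from $F$ or from $G$. Both laws belong to $\mathcal H$, so by part 1 of Theorem~\ref{thm:main} it rejects with probability at most $A\alpha$. In either case the two-sample test has Type II error at most $A(\alpha+\beta)$ on $\mathcal A_c$. By Step 2 its sample sizes are at most $(1+\epsilon)c$ and $(1+\epsilon)d$.

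Let $\varphi_j$ reject if one of the two-sample tests belonging to some $c\in B_j$ rejects, each being applied to initial parts of the two samples in Problem $j$. A segment with window $J$ has length between $(1-4\eta)|J|$ and $|J|$. So if two change points share a two-sample test, their values of $\log(c/d)$ differ by at most $-2\log(1-4\eta)<\epsilon$. Each test is therefore used in at most two bands. This gives $\sum_j\E_H\varphi_j\le2A\alpha$.

For the converse, note that within a band each of $c$ and $d$ varies by a factor at most $e^\epsilon$. Also $(1+\epsilon)e^\epsilon\le1+3\epsilon$. Hence
\begin{equation}\label{eq:band}
p_j\le(1+3\epsilon)c\quad\text{and}\quad q_j\le(1+3\epsilon)d\qquad\text{for all }c\in B_j .
\end{equation}
Apply each $\varphi_j$ to the first $p_j$ and last $q_j$ observations of the enlarged sequence, and reject if any of them does.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:normal}}.

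Call the two numbers $t_1$ and $t_2$, and fix $\epsilon$.

\step{1} \emph{We have $t_2\le t_1$.}

Suppose there are consistent tests at strength $t$. The number of bands inside $[n^{1/4},n^{1/2}]$ is of order $\log n$. By Theorem~\ref{thm:single} one of them has a test $\varphi_j$ whose size under $N(0,I)$ is $o(1/\log n)$ and whose Type II error tends to 0. Pick $c$ in this band.

Given $Z\sim N(\mu,I)$, generate a first sample from the conditional law of $p_j$ iid normal vectors given that their mean is $Z/\sqrt{p_j}$. This sample is iid $N(\mu/\sqrt{p_j},I)$. Generate an independent $N(0,I)$ second sample and apply $\varphi_j$. The power tends to 1 uniformly over $\mu\in\{p_jn/(cd)\}^{1/2}\,t\,\Theta_n$. By~(\ref{eq:band}) this set contains $(1+2\epsilon)t\,\Theta_n$ for large $n$. Let $\epsilon\to0$.

\step{2} \emph{We have $t_1\le t_2$.}

Suppose the second problem can be solved at $t$. We may take the tests to be non-randomized at the cost of doubling their errors. From $Z$ we can generate, as above, $R=M+2$ iid $N(\mu/\sqrt R,I)$ vectors $Z_v$. Let $\xi(Z_B)$ be the given test applied to $M^{-1/2}\sum_{v\in B}Z_v$. Use~(\ref{eq:amp1}) and~(\ref{eq:amp2}) with $D=1$. They show that $\xi^+$ has size $o(1/\log n)$, and power tending to 1 uniformly over $\mu\in(R/M)^{1/2}\,t\,\Theta_n$.

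Divide the whole range $1\le c<n$ into bands. For each band apply $\xi^+$ to the standardized difference between the means of the first $\min B_j$ and the last $n-\max B_j$ observations. The sizes sum to $o(1)$. If $c\in B_j$, this difference has mean $a\sqrt{cd/n}\,(\mu_1-\mu_2)$ with $a\ge e^{-\epsilon/2}$. So the combined test is consistent at strength $e^{\epsilon/2}(R/M)^{1/2}t$. Let $\epsilon\to0$ and $M\to\infty$.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:cvm}}.

We use two facts about iid samples. First, $P(\|\hat F_l-F\|_\infty>x)\le2e^{-2lx^2}$; see \citet{Massart}. Since $\|\hat F_j-F\|_\infty$ is a reverse submartingale, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\sup_{j\ge l}\|\hat F_j-F\|_\infty^2\le4/l .
\end{equation}
Second, let $\mathcal K$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $\int (f')^2\le1$. \citet{Finkelstein} shows that for uniform data, almost surely, the sequence of functions
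$$
\{j/(2\log\log j)\}^{1/2}\{\hat F_j(u)-u\}
$$
is relatively compact in the uniform norm and has $\mathcal K$ as its set of limit points.

\step{1} \emph{Proof of part 1.}

We may assume $t>0$. Choose $\epsilon$ and $b$ with $(1+3\epsilon)\pi^2t/2<b<1$, and suppose consistent tests exist. By Theorem~\ref{thm:single} some band inside $[n^{1/4},n^{1/2}]$ has a test $\varphi_j$ with size $o(1/\log n)$ under the uniform law and Type II error tending to 0. Pick $c$ in this band. Let $G$ be uniform and let $F$ have density $1+a\sqrt2\cos(\pi u)$ on $[0,1]$, where
$$
a^2=\pi^2t\,\frac n{cd}\log\log n\to0 .
$$
Then $\int(F-G)^2dG=a^2/\pi^2$, so this alternative is in $\mathcal D_n(t)$.

Under this alternative the log-likelihood ratio $\Lambda$ in Problem $j$ has mean $\{1+o(1)\}p_ja^2/2$ and variance $O(p_ja^2)$. By~(\ref{eq:band}), $P(\Lambda>b\log\log n)\to0$. The power of $\varphi_j$ is therefore at most $o(1)+(\log n)^b\,o(1/\log n)$. This tends to 0, a contradiction.

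\step{2} \emph{Under the null hypothesis $W_{\max}\le\{2/\pi^2+o_P(1)\}\log\log n$.}

Take $H$ uniform. By symmetry it is enough to consider $c\le n/2$. By~(\ref{eq:doob}) the maximum of $\sqrt d\,\|\hat G_d-H\|_\infty$ over these $c$ is $O_P(1)$. The set $\mathcal K$ is convex and contains 0. Finkelstein's theorem therefore shows that the functions
$$
\left(\frac{cd}{2n\log\log n}\right)^{1/2}(\hat F_c-\hat G_d)
$$
are within $o_P(1)$ of $\mathcal K$, uniformly in $c\le n/2$. For $f\in\mathcal K$, integration by parts and Wirtinger's inequality give
$$
\int f^2\,d\hat H_n\le\int_0^1 f^2(u)\,du+2\|\hat H_n-H\|_\infty\le\pi^{-2}+o_P(1).
$$

\step{3} \emph{Proof of part 2.}

Take an alternative in $\mathcal D_n(t)$ and put $v=\int(F-G)^2dG$. The variable $\int(F-G)^2d\hat H_n$ has mean $v$ and variance at most $v/n$. Since $nv\ge4t\log\log n$, it equals $v\{1+o_P(1)\}$. The triangle inequality in $L_2(\hat H_n)$ and~(\ref{eq:doob}) give
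$$
W_n(c)^{1/2}\ge(cdv/n)^{1/2}\{1+o_P(1)\}-O_P(1),
$$
uniformly over $\mathcal D_n(t)$. In view of Step 2, the critical value $t'\log\log n$ with $2/\pi^2<t'<t$ gives consistent tests. The critical value at any fixed level is eventually smaller than this.

\step{4} \emph{Proof of part 3.}

Let $c=\lfloor n^{1/3}\rfloor$ and let $F$ and $G$ be uniform on $[-1,0]$ and $[0,1]$. This alternative is in $\mathcal D_n(t)$ for large $n$. Generate it by replacing the first $c$ terms of an iid sample from $G$.

The replacement moves $\hat H_n$ by at most $c/n$ in total variation. It moves the function $\{j(n-j)/n\}^{1/2}(\hat F_j-\hat G_{n-j})$ by at most $e_j=2c/\sqrt j$ in the uniform norm. Let $Y_j$ be the uniform norm of that function before the replacement; $\E Y_j^2$ is bounded, by~(\ref{eq:doob}). Then $W_n(j)$ moves by at most $e_j^2+2e_jY_j+cY_j^2/n$. The average of the $e_j^2$ is $O(c^2n^{-1}\log n)\to0$, so $\Wbar_n$ moves by $o_P(1)$. By Theorem 1 of \citet{ELY} the null limit of $\Wbar_n$ is a weighted sum of independent chi-squares. This law is continuous, so the power tends to the level.

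\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:contiguous}}.

Probabilities are computed under $P_n$ unless we say otherwise. Let $S_j$ be the set of ranks of the first $j$ observations. Then $S_0\subset S_1\subset\cdots\subset S_n$ is a uniformly distributed chain of subsets of $[n]$. It is a Markov chain independent of the order statistics, and $W_n(j)$ is a function of $S_j$. Put $\omega(j)=j/(n-j)$, with $\omega(n)=\infty$.

\step{1} \emph{For $j<k$ the squared correlation between a function of $S_j$ and a function of $S_k$ is at most $\omega(j)/\omega(k)$.}

This is a finite population analogue of the bound of \citet{DKS} for partial sums. It follows from a standard commutation relation \citep[Chapter 4]{Stanley}. For a function $f$ on the $j$-subsets of $[n]$, and a $(j+1)$-subset $B$, let $\Gamma_jf(B)$ be the sum of $f$ over the $j$-subsets of $B$. With counting measure on each level,
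$$
\Gamma_j^*\Gamma_j=\Gamma_{j-1}\Gamma_{j-1}^*+(n-2j)I .
$$
These operators and their adjoints send functions with sum 0 to functions with sum 0. On such functions induction gives
$$
\|\Gamma_j\|^2\le\sum_{i=1}^j(n-2i)=j(n-j-1).
$$
Now $\E\{f(S_j)\mid S_{j+1}\}=\Gamma_jf(S_{j+1})/(j+1)$. Passing to the uniform probability measures, we see that this conditional expectation multiplies variances by at most
$$
\frac{j(n-j-1)}{(j+1)(n-j)}=\frac{\omega(j)}{\omega(j+1)} .
$$
Multiply these factors along the chain.

\step{2} \emph{The set $S_c$ is nearly independent of the distant parts of the chain.}

Fix $T>0$. Let $l\ge0$ be the largest integer with $\omega(l)\le e^{-T}\omega(c)$, and let $r\le n$ be the smallest with $\omega(r)\ge e^T\omega(c)$. For $f=f(S_c)$,
$$
\Var\,\E(f\mid S_l,S_r)=\Var\,\E(f\mid S_r)+\E\,\Var\{\E(f\mid S_l,S_r)\mid S_r\}.
$$
By Step 1 the first term is at most $e^{-T}\Var f$. For the second we apply Step 1 to the chain inside $S_r$. The factor it gives is
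$$
\frac{l(r-c)}{c(r-l)}\le\frac{\omega(l)}{\omega(c)}\le e^{-T}.
$$
Hence $\Var\,\E(f\mid S_l,S_r)\le2e^{-T}\Var f$. By the Markov property this conditional expectation is unchanged if we condition on all the $S_j$ with $j\le l$ or $j\ge r$.

\step{3} \emph{The splits between $l$ and $r$ can be ignored.}

Let $W'$ be the maximum of $W_n(j)$ over the splits with $j\le l$ or $j\ge r$. For $l<j<r$ each of $j$ and $n-j$ varies by a factor at most $e^{2T}$. Also
$$
W_n(j)\le2j\|\hat F_j-H\|_\infty^2+2(n-j)\|\hat G_{n-j}-H\|_\infty^2 .
$$
So~(\ref{eq:doob}) gives $\E\max_{l<j<r}W_n(j)\le16e^{2T}$.

On the other hand $W_{\max}\to\infty$ in probability. To see this take one infinite uniform sequence. For fixed $j$, $W_n(j)$ converges almost surely to $j\int_0^1\{\hat F_j(u)-u\}^2du$. By Finkelstein's theorem these limits are almost surely unbounded in $j$. It follows that $P_n(W'\ne W_{\max})\to0$. By contiguity $Q_n(W'\ne W_{\max})\to0$ as well.

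\step{4} \emph{The two laws of $W'$ are close.}

Let $L_n$ be the density of the absolutely continuous part of $Q_n$ with respect to $P_n$, and put $f=\min(L_n,m)$ for a constant $m$. Contiguity gives
$$
\lim_{m\to\infty}\limsup_{n\to\infty}(1-\E f)=0 .
$$
The product $L_n$ is symmetric within each segment. So, given the order statistics, $f$ is a function of $S_c$. Let $B$ be any event determined by $W'$. It is independent of the order statistics, and Step 2, applied conditionally on them, gives $|{\rm Cov}(f,1_B)|\le m\sqrt{2e^{-T}}$.

Both $Q_n(B)-\E(f1_B)$ and $P_n(B)-P_n(B)\,\E f$ lie between 0 and $1-\E f$. Therefore
$$
\sup_B|Q_n(B)-P_n(B)|\le m\sqrt{2e^{-T}}+1-\E f .
$$
By Step 3 the same bound holds, up to $o(1)$, for events determined by $W_{\max}$. Letting $n\to\infty$, then $T\to\infty$, and then $m\to\infty$ finishes the proof.

\end{document}
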